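# Hierarchy in Random Flows on Homophilous Graphs: A Multiscale Trait-Performance Law

Claude

*Autonomous unpublished manuscript*

## 1 Importance Statement

Competitors usually meet opponents who resemble them. The trait-performance theorem predicts the organization of a random flow from one number, the shared-endpoint correlation ρ, but it assumes that who meets whom is unrelated to traits. This paper develops the theory for networks in which only similar competitors meet.

For a broad class of Gaussian process flows on sufficiently dense graphs, ρ still determines the degree of hierarchy up to constant factors, once it is measured at every scale. With three or more traits, it also determines the order of the number of upsets in the best ranking. For smooth flows, most of these upsets are forced by long cycles, which no census of triangles or other bounded motifs can account for.

## 2 Abstract

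Draw $n$ standard Gaussian trait vectors in $\mathbb R^T$, and join the pairs within distance $\epsilon\le1$. Generate an edge flow from a Gaussian process utility whose kernel is any isotropic scale mixture of squared exponentials. Let $\rho(r)$ be the shared-endpoint correlation in a population of width $r$. Under explicit lower bounds on the mean degree, we prove two laws whose constants depend only on $T$.

- For $T\ge2$, the cyclic share of the flow is comparable to $\min\{1,\int_\epsilon^2(1-2\rho(r))\,dr/r\}$.
- For $T\ge3$, the expected fraction of upsets in the best ranking is comparable to $\epsilon\int_\epsilon^2\sqrt{1-2\rho(r)}\,dr/r^2$.

The second law gives five regimes for Matérn kernels. For infinitely smooth kernels, with $\epsilon\to0$ and $n\epsilon^{T+1}\ge1$, the upset fraction divided by $\sqrt{1-2\rho(\epsilon)}\log(1/\epsilon)$ converges to a constant that does not depend on the kernel. The constant vanishes for $T=2$ and is positive for $T\ge3$. We characterize and bound it, but do not evaluate it. This limit follows from a law for fixed, nondegenerate smooth flows, which for three traits expresses the number of upsets through the helicity of the selection gradient.

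## 3 Background

### 3.1 Edge Flows and Two Measures of Hierarchy

An edge flow assigns an advantage $F(i,j)=-F(j,i)$ to each edge of a graph. Its departure from hierarchy has two standard measures.

The first uses magnitudes. The Helmholtz–Hodge decomposition [3] writes $F=F_t+F_c$, where $F_t$ is the least squares fit of $F$ by differences of vertex ratings. The residual $F_c$ is the cyclic component.

The second uses only signs. Given a ranking of the vertices, an *upset* is an edge whose winner is ranked below its loser. The *Slater index* $S$ is the least number of upsets over all rankings [4]. Equivalently, it is the size of a minimum feedback arc set.

### 3.2 Shared-Endpoint Correlations and Homophily

In a trait-performance model, $F(i,j)=f(X_i,X_j)$ for i.i.d. traits $X_i$. Strang, Abbott and Thomas [2] showed that, if the graph is independent of the traits, then $\mathbb E\|F_c\|^2$ is proportional to $1-2\rho$. Cebra and Strang [5, 6] gave conditions under which $\rho\to1/2$, and a given network becomes acyclic, as the population concentrates.

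Richland and Strang [1] computed $\rho$ when $f$ is a Gaussian process, and related it to the regularity of the kernel. They left open the case of homophily, in which similar vertices are more likely to be joined. There each neighborhood is a concentrated population, so its flow may be nearly transitive. The difficulty is whether the local hierarchies fit together.

The closest work on that difficulty comes from demand theory. Hurwicz and Richter [7] showed that local preferences have no continuous cycles exactly when an integrability condition holds. Jerison and Jerison [8] related the failure of integrability to the gain around a cycle. These results do not count the comparisons that a ranking must violate. More recently, Chatterjee and Bhattacharya [9] studied transitivity in complete latent variable tournaments. Papamichalis and Ruane [10] used the Heisenberg flow of Definition 1 in a latent space network model. We know of no earlier determination of either measure for Gaussian process flows on homophilous graphs.

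### 3.3 The Model

We use the mixture model of [1]. Fix $T\ge2$ and a probability measure $\pi$ on $(0,\infty)$. Let $\mathcal U$ be a centered Gaussian process on $\mathbb R^{2T}$ with kernel $\int e^{-v|\tau|^2/2}\pi(dv)$, and set
$$\mathcal F(x,y)=\mathcal U(x,y)-\mathcal U(y,x).$$
A point mass $\pi$ gives the squared exponential (SE) kernel. An inverse gamma law of shape $\nu$ gives the Matérn kernel of regularity $\nu$.

For traits drawn from $\mathcal N(0,r^2I)$, the shared-endpoint correlation is [1, Result 10]
$$\rho(r)=\frac{\int\big[(1+2r^2v)^{-T/2}-(1+r^2v)^{-T/2}(1+3r^2v)^{-T/2}\big]\pi(dv)}{\int\big[1-(1+4r^2v)^{-T/2}\big]\pi(dv)}.\tag{1}$$

Draw $X_1,\dots,X_n$, with $n\ge2$, from the standard Gaussian density $p$, independently of $\mathcal F$. For $0<\epsilon\le1$, the edge set $\mathcal E$ consists of the pairs with $|X_i-X_j|\le\epsilon$. The mean degree is of order $n\epsilon^T$. Set $F(i,j)=\mathcal F(X_i,X_j)$. The **cyclic share** and the **upset fraction** are
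$$\mathcal C=\frac{\mathbb E\|F_c\|^2}{\mathbb E\|F\|^2},\qquad \mathcal S=\frac{\mathbb E S}{\mathbb E|\mathcal E|}.$$

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $T$.

### 3.4 Outline and Aims

Sections 4.1 and 4.2 express $\mathcal C$ and $\mathcal S$ through the function $\rho(\cdot)$. Section 4.3 gives the first-order asymptotics of $S$ for smooth flows. Complete proofs are in Section 6.

Our lower bounds use the standard principle of fractional cycle packing [11]. Our rankings adapt the ideas of randomly shifted dissections [12] and directed low-diameter decompositions [13] to the geometry of the flow.

## 4 Results

### 4.1 The Cyclic Share

> **Theorem 1 [Cyclic Share under Homophily].** For every $T\ge2$ and every $\pi$, if $n\epsilon^T\ge C\log(2/\epsilon)$, then
> $$\mathcal C\asymp\min\Big\{1,\ \int_\epsilon^2\big(1-2\rho(r)\big)\frac{dr}{r}\Big\}.$$
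> The upper bound holds for every $n$.

**Proof Outline:** A linear rating gives the upper bound. For the lower bound, $\mathbb E\|F_c\|^2$ is linear in $\pi$, so it suffices to treat one SE kernel. We average its circulation over polygons of the matching size. See Sections 6.3 and 6.5. ∎

On a trait-independent graph, the cyclic share is at most $1-2\rho(1)$. Under homophily, the defects $1-2\rho$ add across dyadic scales.

### 4.2 Upsets

> **Theorem 2 [Upsets under Homophily].** For every $T\ge3$ and every $\pi$, if $n\epsilon^T\sqrt{1-2\rho(\epsilon)}\ge C$, then
> $$\mathcal S\asymp\epsilon\int_\epsilon^2\sqrt{1-2\rho(r)}\,\frac{dr}{r^2}.$$
> The upper bound holds for every $n$, and also for $T=2$.

**Proof Outline:** To build a ranking, we recursively cut trait space along hyperplanes nearly orthogonal to the local direction of advantage. For the lower bound, we find directed polygons in such hyperplanes, which requires $T\ge3$. Polygons at suitably chosen scales use edges with different ranges of flow, so the upsets they force can be added. See Sections 6.3–6.5. ∎

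The theorem also gives $\rho$ an ordinal meaning in the original setting of [1].

> **Corollary 2.1 [Complete Graphs].** If all pairs are joined, $T\ge3$, and $n\sqrt{1-2\rho(1)}\ge C$, then $\mathcal S\asymp\sqrt{1-2\rho(1)}$.

> **Corollary 2.2 [Matérn Kernels].** Fix a Matérn kernel and assume the hypotheses of Theorem 2. As $\epsilon\to0$, the orders are as follows, with constants depending on $T$ and the kernel.

| Regularity | $\sqrt{1-2\rho(\epsilon)}$ | Upset fraction $\mathcal S$ |
|---|---|---|
| $\nu<1$ | $1$ | $1$ |
| $\nu=1$ | $\log^{-1/2}(1/\epsilon)$ | $\log^{-1/2}(1/\epsilon)$ |
| $1<\nu<2$ | $\epsilon^{\nu-1}$ | $\epsilon^{\nu-1}$ |
| $\nu=2$ | $\epsilon\log^{1/2}(1/\epsilon)$ | $\epsilon\log^{3/2}(1/\epsilon)$ |
| $\nu>2$ | $\epsilon$ | $\epsilon\log(1/\epsilon)$ |

Thus the correlation at the scale of one edge predicts the upset fraction exactly when $\nu<2$.

### 4.3 Smooth Flows and Twist

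We now identify the coefficient of $\epsilon\log(1/\epsilon)$. Let $f$ be a fixed, smooth, skew-symmetric function, with selection gradient $g(x)=\nabla_1f(x,x)$. Where $g\neq0$, its **twist** is the skew form on $g(x)^\perp\cong\mathbb R^{T-1}$ given by
$$\omega_x(a,b)=\frac{b\cdot Dg(x)a-a\cdot Dg(x)b}{|g(x)|}.$$
Call $x$ *regular* if $g(x)\ne0$ and the twist has constant rank near $x$.

> **Definition 1 [Cost of a Twist].** Let $\omega$ be a skew form on $\mathbb R^{T-1}$. For $q=(u,z)$ and $q'=(u',z')$ in $\mathbb R^{T-1}\times\mathbb R$, put
> $$w(q,q')=z'-z+\tfrac12\omega(u,u'),\qquad \mathcal A(a,b)=\{(q,q'):|u'-u|\le1,\ a<w(q,q')\le b\}.$$
> For a bounded open set $D$, let $\mathrm{Sl}(a,b;D)$ be the infimum, over measurable $\phi:D\to\mathbb R$, of the Lebesgue measure of
> $$\{(q,q')\in\mathcal A(a,b)\cap D^2:\phi(q')\le\phi(q)\}.$$
> Set
> $$\beta(a,b)=\sup_D\frac{\mathrm{Sl}(a,b;D)}{|D|},\qquad \Phi(\omega)=\lim_{b\to\infty}\frac{\beta(1,b)}{\log b}.$$

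Lemma 7 shows that the limit exists, is orthogonally invariant, and is positively homogeneous of degree one. It satisfies
$$\frac{V_{T-1}}{4\pi(T+1)}\|\omega\|_*\le\Phi(\omega)\le C\|\omega\|_*.\tag{2}$$
Here $\|\omega\|_*$ is the sum of the singular values, and $V_d$ is the volume of the unit ball in $\mathbb R^d$.

Let $M(x)$ be the maximum of $|D^2f(y,y')|$ over $|y|,|y'|\le|x|+2\sqrt T$. Put
$$W(x)=e^{-|x|^2}\frac{(1+|x|)^2(1+M(x))^2}{|g(x)|}.$$

> **Theorem 3 [Twist Law].** Let $T\ge2$, and let $F(i,j)=f(X_i,X_j)$ for a fixed skew-symmetric $f\in C^\infty$. Suppose that almost every point is regular and $\int W<\infty$. If $\epsilon\to0$ and $n\epsilon^{T+1}\ge1$, then
> $$\frac{\mathbb E S}{n^2\epsilon^{T+1}\log(1/\epsilon)}\longrightarrow\int\Phi(\omega_x)\,p(x)^2\,dx.$$
> For $T=2$ the limit is zero. For $T=3$ there is an absolute constant $\varphi\ge1/8$ such that the limit is
> $$\varphi\int\frac{|g\cdot\operatorname{curl}g|}{|g|^2}\,p^2\,dx.$$

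**Proof Outline:** In the model of Definition 1, dilation shows that later geometric windows of $w$ cost at least as much as the first. This yields the limit $\Phi$. The Pfaff–Darboux theorem identifies $f$ locally with the model. The recursive ranking controls what remains of trait space. See Sections 6.6 and 6.7. ∎

> **Corollary 3.1 [A Universal Constant].** Fix $\pi$ with finite moments of all orders, as for the SE kernel. If $\epsilon\to0$ and $n\epsilon^{T+1}\ge1$, then
> $$\frac{\mathcal S}{\sqrt{1-2\rho(\epsilon)}\,\log(1/\epsilon)}\longrightarrow\kappa_T=\frac{4\,\mathbb E[\Phi(A-A^\intercal)]\ \mathbb E|X_1|^{-1}}{V_T\sqrt{T-1}}.$$
> Here $A$ is a $(T-1)\times(T-1)$ matrix of independent standard Gaussians. In particular, $\kappa_2=0$ and $0<\kappa_T<\infty$ for $T\ge3$.

## 5 Discussion

The two measures of hierarchy separate under homophily. Fix a kernel and $T\ge3$, and let $\epsilon\to0$ under our degree conditions. The cyclic share stays bounded away from zero. The upset fraction tends to zero if and only if $\rho(r)\to1/2$ as $r\to0$. So a network can have a substantial cyclic component and an almost perfect ranking.

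Short cycles do not explain the upsets of a smooth flow. In the setting of Theorem 3, fix $k$. A cycle with at most $k$ edges has circulation $O(Mk^2\epsilon^2)$. If it is directed, each of its edges carries at most that much flow, and the expected number of such edges is $O(n^2\epsilon^{T+1})$. When the limit in Theorem 3 is positive, deleting $o(\mathbb ES)$ edges on average therefore destroys all directed cycles of length at most $k$.

Several questions remain. We have not evaluated $\Phi$, even for $T=3$. The limit in Corollary 3.1 is proved only for infinitely smooth kernels. We also have not determined the order of $\mathcal S$ for $T=2$, or below the stated degree thresholds.

## References

1. J. Richland and A. Strang, Shared-endpoint correlations and hierarchy in random flows on graphs, arXiv:2411.06314.
2. A. Strang, K. C. Abbott and P. J. Thomas, The network HHD: quantifying cyclic competition in trait-performance models of tournaments, *SIAM Review* 64 (2022).
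3. X. Jiang, L.-H. Lim, Y. Yao and Y. Ye, Statistical ranking and combinatorial Hodge theory, *Math. Programming* 127 (2011).
4. P. Slater, Inconsistencies in a schedule of paired comparisons, *Biometrika* 48 (1961).
5. C. Cebra and A. Strang, Similarity suppresses cyclicity: why similar competitors form hierarchies, arXiv:2205.08015.
6. C. Cebra and A. Strang, The almost sure evolution of hierarchy among similar competitors, arXiv:2402.06005.
7. L. Hurwicz and M. K. Richter, Ville axioms and consumer theory, *Econometrica* 47 (1979).
8. D. Jerison and M. Jerison, Approximately rational consumer demand and Ville cycles, *J. Economic Theory* 56 (1992).
9. S. Chatterjee and B. B. Bhattacharya, Transitivity in inhomogeneous random tournaments, arXiv:2606.02340.
10. M. Papamichalis and R. Ruane, Identifiability of latent space network models on anisotropic Thurston geometries, arXiv:2609.09236.
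11. P. D. Seymour, Packing directed circuits fractionally, *Combinatorica* 15 (1995).
12. S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *J. ACM* 45 (1998).
13. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, *FOCS* (2022).
14. R. Bryant, S. S. Chern, R. Gardner, H. Goldschmidt and P. Griffiths, *Exterior Differential Systems*, Springer (1991).

## 6 Appendices

### 6.1 The Correlation at Dyadic Scales

Let $J=\lfloor\log_2(1/\epsilon)\rfloor$ and $r_j=2^j\epsilon$, so that $1/2<r_J\le1$. Sums over $j$ run from $0$ to $J$. Define
$$G_j^2=\int\min(v,r_j^{-2})\,d\pi,\qquad Q_j^2=\int\min(v,r_j^{-2})^2\,d\pi.$$
Then $r_jQ_j\le G_j\le G_0$.

**Lemma 1.** We have $\sqrt{1-2\rho(r)}\asymp r_jQ_j/G_j$ for $r_j\le r\le4r_j$. Moreover,
$$\min\Big\{1,\int_\epsilon^2(1-2\rho)\frac{dr}r\Big\}\asymp\frac{\sum r_j^2Q_j^2}{G_0^2},\qquad\int_\epsilon^2\sqrt{1-2\rho}\,\frac{dr}{r^2}\asymp\frac{\sum Q_j}{G_0}.\tag{3}$$

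**Proof:** By (1), $1-2\rho(r)=\int\psi_2(r^2v)\,d\pi\big/\int\psi_1(r^2v)\,d\pi$, where
$$\psi_1(t)=1-(1+4t)^{-T/2},\qquad\psi_2(t)=\psi_1(t)-2(1+2t)^{-T/2}+2(1+4t+3t^2)^{-T/2}.$$
Both functions tend to $1$ at infinity. At zero, $\psi_1\sim2Tt$ and $\psi_2\sim T(T-1)t^2$. Also $\psi_2(t)>0$ for $t>0$: the quantity $6\psi_2$ is the mean squared circulation around a random triangle under an SE kernel, and that kernel is strictly positive definite. Hence $\psi_k(t)\asymp\min(1,t)^k$, which proves the first claim.

The two integrals in (3) are therefore comparable to $\sum r_j^2Q_j^2/G_j^2$ and $\sum Q_j/G_j$. Summing geometric series gives
$$\sum_jr_j^2\min(v,r_j^{-2})^2\lesssim\min(v,r_0^{-2}),$$
so $\sum r_j^2Q_j^2\lesssim G_0^2$. Together with $G_j\le G_0$, this proves $\gtrsim$ in both parts of (3).

The reverse bounds are immediate if $G_J\ge G_0/2$. Otherwise let $i$ be the first index with $G_i<G_0/2$. The integrand of $G_j^2-G_{j+1}^2$ vanishes unless $v\ge r_j^{-2}/4$, so $G_j^2-G_{j+1}^2\le4r_j^2Q_j^2$. Thus
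$$\tfrac34G_0^2\le4\sum_{j<i}r_j^2Q_j^2\le r_i^2\Big(\sum_{j<i}Q_j\Big)^2.$$
The first inequality settles the first part of (3). For the second part, $\sum_{j\ge i}Q_j/G_j\le2/r_i\lesssim\sum Q_j/G_0$, while $G_j\ge G_0/2$ for $j<i$. ∎

### 6.2 Frequency Bands

Describe an oriented segment $e$ by its midpoint $m$ and displacement $h$. Write $\mathcal F(e)=\mathcal F[m,h]=\mathcal F(m+h/2,m-h/2)$ for the advantage of its head over its tail. Direct calculation gives
$$\operatorname{Cov}(\mathcal F[m,h],\mathcal F[m',h'])=4\int e^{-v|m-m'|^2-v(|h|^2+|h'|^2)/4}\sinh\Big(\frac{v\,h\cdot h'}2\Big)d\pi.\tag{4}$$
In particular, the variance is $2\int(1-e^{-v|h|^2})\,d\pi$. For $|h|\le\epsilon$, it follows that
$$|h|G_0\lesssim\|\mathcal F[m,h]\|_2\lesssim\epsilon G_0,\tag{5}$$
where $\|\cdot\|_k$ is the $L^k$ norm of a random variable. A pair of traits has density $\asymp e^{-|m|^2}$ when $|h|\le1$. Hence
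$$\mathbb E|\mathcal E|\asymp n^2\epsilon^T,\qquad\mathbb E\|F\|^2\asymp n^2\epsilon^{T+2}G_0^2.\tag{6}$$

Splitting $\pi$ into bands splits $\mathcal F$ into independent fields. Let $\mathcal F_j$ correspond to $v\le4r_j^{-2}$. Put $\mathcal H_0=\mathcal F-\mathcal F_0$ and $\mathcal H_j=\mathcal F_{j-1}-\mathcal F_j$, so that $\mathcal F=\mathcal F_j+\sum_{i\le j}\mathcal H_i$. Each $\mathcal F_j$ is smooth. Set $g_j(m)=\nabla_h\mathcal F_j[m,0]$.

**Lemma 2.** Let $B$ be a ball of radius $2\sqrt T\,r_j$. With suprema over $a,m\in B$ and $|h|\le\epsilon$,
$$\big\|\sup|\mathcal F_j[m,h]-g_j(a)\cdot h|\big\|_4\lesssim\epsilon r_jQ_j,\qquad\big\|\sup|\mathcal H_j[m,h]|\big\|_4\lesssim\epsilon r_jQ_j.$$
For $j=0$, the second bound is asserted only for each fixed $(m,h)$. Also, $\|g_J(m)-g_J(0)\|_2\lesssim|m|Q_J$.

**Proof:** For an SE kernel with parameter $v$, each derivative of order $k$ has variance at most $C_kv^k$. So the derivatives of $\mathcal F_j$ of order $k\ge2$ have standard deviation at most $C_kr_j^{2-k}Q_j$. The same holds for $\mathcal H_j$ when $j,k\ge1$.

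Apply the Sobolev inequality on a ball of radius $Cr_j$ in $\mathbb R^{2T}$. It gives $\|\sup|D^2\mathcal F_j|\|_4\lesssim Q_j$ and, for $j\ge1$, $\|\sup|D\mathcal H_j|\|_4\lesssim r_jQ_j$. The fields vanish at $h=0$, so the mean value theorem gives both displayed bounds. The variance of $\mathcal H_0[m,h]$ is at most $2\pi(v>4\epsilon^{-2})\le2\epsilon^4Q_0^2$. The last claim follows by integrating $Dg_J$ along a segment. ∎

### 6.3 Upper Bounds

**Upper bound in Theorem 1.** Use the rating $g_J(0)\cdot x$. By Lemma 2 and the independence of the bands,
$$\mathbb E\big(\mathcal F[m,h]-g_J(0)\cdot h\big)^2\lesssim(1+|m|^2)\,\epsilon^2\sum r_j^2Q_j^2.$$
Integrate over pairs of traits, and apply (6) and (3). ∎

**Lemma 3 [Recursive Ranking].** Let $g_0,\dots,g_J$ be any vector fields, and let $b_0,\dots,b_J>0$. There is a random measurable $\phi:\mathbb R^T\to\mathbb R$ such that, for all $m$, all $|h|\le\epsilon$ and all $t>0$,
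$$\Pr\{\phi(m+h/2)\le\phi(m-h/2)\}\le(T+2)\sum_j\frac{(2Z_j-t)_+}{b_jr_j}.$$
Here
$$Z_j=\epsilon b_j+\sup_{a\in A_j}|t-g_j(a)\cdot h|,$$
with $A_J=\{0\}$ and $A_j=\{a:|a-m|_\infty\le2r_j\}$ for $j<J$.

**Proof:** Begin with the single cell $\mathbb R^T$, with base point $0$. Refine it in stages $j=J,\dots,0$, using independent uniform shifts $\theta_j\in[0,1]$. In a cell with base point $a$, define
$$\ell_0(x)=g_j(a)\cdot x,\qquad\ell_i(x)=\ell_0(x)+b_jx_i\quad(1\le i\le T).$$
Split the cell according to the labels
$$k_i(x)=\Big\lfloor\frac{\ell_i(x)}{b_jr_j}+\theta_j\Big\rfloor\quad(0\le i\le T),$$
and order the pieces lexicographically. Give each piece the base point with coordinates $r_j(k_i-k_0)$. This point is within sup-distance $r_j$ of every point of the piece. The final cells form a countable ordered set, and embedding it in $\mathbb R$ defines $\phi$.

Suppose the endpoints share a cell at the start of stage $j$. Its base point lies in $A_j$, so $\ell_i(h)\ge t-Z_j$ for every $i$. The conditional probability that $k_i$ decreases from tail to head is at most $(Z_j-t)_+/(b_jr_j)$. A separation in the wrong order requires one of the $T+1$ labels to decrease.

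If the endpoints are never separated, then $|\ell_0(h)|<\epsilon b_0$ at stage $0$. This forces $t\le Z_0$, in which case $(2Z_0-t)/(b_0r_0)\ge1$. ∎

**Lemma 4.** Let $Y$ and a separable family $(Y_a)$ be jointly centered Gaussian, with $\|Y\|_2=s>0$. Let $Z=b+\sup_a|Y_a|$, where $b\ge0$. Then $\mathbb E(Z-|Y|)_+\lesssim\mathbb EZ^2/s$.

**Proof:** If $\|Z\|_2\ge s/2$, use $\mathbb EZ\le2\mathbb EZ^2/s$. Otherwise write $Y_a=c_aY+Y_a'$, with $(Y_a')$ independent of $Y$ and $|c_a|\le\|Z\|_2/s\le1/2$. Then $Z'=b+\sup|Y_a'|$ satisfies $\|Z'\|_2\le2\|Z\|_2$ and $Z-|Y|\le Z'-|Y|/2$. Integrate over $Y$, whose density is at most $1/s$. ∎

**Upper bound in Theorem 2.** Given $\mathcal F$, apply Lemma 3 with the fields $g_j$ of Section 6.2 and $b_j=\sum_{i\le j}r_iQ_i$. Orient each segment toward its winner, and take $t=|\mathcal F[m,h]|$.

Lemma 2 gives $\|Z_j\|_2\lesssim(1+|m|)\epsilon b_j$. By Lemma 4 and (5), the segment is an upset or a tie with probability at most
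$$C(1+|m|^2)\frac{\epsilon^2}{|h|G_0}\sum_j\frac{b_j}{r_j}.$$
Now $\sum b_j/r_j\le2\sum Q_j$ and $\int_{|h|\le\epsilon}|h|^{-1}dh\asymp\epsilon^{T-1}$. Therefore $\mathbb ES\lesssim n^2\epsilon^{T+1}\sum Q_j/G_0$. Apply (6) and (3). ∎

### 6.4 Directed Polygons

Call $j$ a *record* if $2^{j/2}Q_j\ge2^{i/2}Q_i$ for all $i\le j$. The index $0$ is a record. For every record $j$,
$$r_iQ_i\le2^{-(j-i)/2}r_jQ_j\qquad(i\le j).\tag{7}$$
Comparing each index with the last record at or before it gives
$$\sum_jQ_j\lesssim\sum_{j\text{ record}}Q_j.\tag{8}$$

Let $N_j=3\cdot2^j$. Let $P_1,\dots,P_{N_j}$ be the vertices of a planar regular polygon with side $\epsilon/2$ and center $x_0$. A *$j$-polygon at $x_0$* has vertices $P_k+a+\zeta_k$, where $|a|\le\eta_0r_j$ and $|\zeta_k|\le\eta_0\epsilon$.

Choose coordinates in which $x_0=0$ and the $P_k$ run counterclockwise in the first coordinate plane. The regular polygon has circumradius at most $0.3r_j$ and apothem at least $0.1r_j$. So we can fix an absolute constant $\eta_0\le1/4$ for which every $j$-polygon has these properties:

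- Its vertices lie in the open ball $B(x_0,r_j/2)$.
- Its side lengths lie in $[\epsilon/4,\epsilon]$, and their squares agree within a factor $3/2$.
- Each side satisfies $m_1h_2-m_2h_1\asymp\epsilon r_j$.

**Lemma 5.** Let $j$ be a record, $\gamma=g_j(x_0)$, and $\tilde{\mathcal F}=\mathcal F-\mathbb E[\mathcal F\mid\gamma]$. Then $|\mathcal F[m,h]-\tilde{\mathcal F}[m,h]|\le|\gamma\cdot h|$. There are constants $c_0,C_0>0$ such that, for each fixed $j$-polygon at $x_0$, with probability at least $c_0$,
$$2\epsilon r_jQ_j\le\tilde{\mathcal F}(e)\le C_0\,\epsilon r_jQ_j\quad\text{on every side }e.$$

**Proof:** The law of $\mathcal F$ is invariant under rigid motions, so we may use the coordinates above. Differentiating (4) shows that $\mathbb E[\mathcal F[m,h]\mid\gamma]$ equals $\gamma\cdot h$ times an average of $e^{-v|m|^2-v|h|^2/4}$. (It is zero if $\mathcal F_j\equiv0$.) This proves the first claim. Write $\Delta=\epsilon r_jQ_j$.

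*Step 1: the fluctuations have size $\Delta$.* For $i\le j$, divide the sides into $3\cdot2^{j-i}$ groups of $2^i$ consecutive sides. Apply Lemma 2 to each group and add fourth moments. By (7),
$$\mathbb E\max_e|\mathcal H_i(e)|\lesssim2^{(j-i)/4}\epsilon r_iQ_i\le2^{-(j-i)/4}\Delta.$$
Sum over $i$, and apply Lemma 2 to $\mathcal F_j$. The variables $Y_e=\mathcal F(e)-\gamma\cdot h_e$ then satisfy $\mathbb E\max_e|Y_e|\lesssim\Delta$.

*Step 2: one variable raises all sides.* We find a standard Gaussian $\xi$, linear in the band fields and independent of $\gamma$, such that
$$\operatorname{Cov}(\mathcal F(e),\xi)\asymp\Delta\quad\text{on every side.}\tag{9}$$
Let $\hat Q^2=\int_{v\le4r_j^{-2}}v^2\,d\pi$, so that $\hat Q\le4Q_j$.

First suppose $\hat Q^2\ge Q_j^2/2$. This always holds for a record $j\ge1$, since
$$16r_j^{-4}\,\pi(v>4r_j^{-2})\le Q_{j-1}^2\le2Q_j^2.$$
By (4), the curl $\partial_1g_{j,2}(0)-\partial_2g_{j,1}(0)$ is independent of $\gamma$ and has variance $8\hat Q^2$. Its covariance with $\mathcal F[m,h]$ is
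$$4(m_1h_2-m_2h_1)\int_{v\le4r_j^{-2}}v^2e^{-v|m|^2-v|h|^2/4}\,d\pi\asymp\epsilon r_j\hat Q^2.$$
The normalized curl satisfies (9).

Otherwise $j=0$, the polygon is a triangle, and $\pi(v>4\epsilon^{-2})\asymp\epsilon^4Q_0^2=\Delta^2$. The circulation $\sum_e\mathcal H_0(e)$ is independent of $\gamma$. With $a_k=\exp(-v|h_{e_k}|^2/2)$, its covariance with $\mathcal F(e_1)$ is
$$\int_{v>4\epsilon^{-2}}2(1-a_1)(1+a_1-a_2-a_3)\,d\pi.$$
Concavity gives $1-a_2,\,1-a_3\ge\frac23(1-a_1)$. The integrand therefore lies between $\frac23(1-e^{-1/8})^2$ and $4$. The same holds for the other sides. These three covariances are $\asymp\Delta^2$, and their sum is the variance of the circulation. The normalized circulation satisfies (9).

*Step 3: conclusion.* We have $\tilde{\mathcal F}(e)=\xi\operatorname{Cov}(\mathcal F(e),\xi)+R_e$, where $R_e=Y_e-\mathbb E[Y_e\mid\gamma,\xi]$ is independent of $\xi$. Step 1, Jensen's inequality and Markov's inequality give $\max|R_e|\le C\Delta$ with probability at least $1/2$. Intersect this event with $\{K\le\xi\le2K\}$, for a large constant $K$. ∎

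### 6.5 Lower Bounds

Both lower bounds use the following averaging construction. Fix $j$, a center $|x_0|\le1$, an orthonormal frame, and $s\in(0,1]$. Tile space by a lattice of boxes with side $\eta_0\epsilon/\sqrt T$ in the first $T-1$ directions, and side $s\eta_0\epsilon/\sqrt T$ in the last. Place the regular polygon in the plane through $x_0$ spanned by the first two directions.

For each lattice vector $a$ with $|a|\le\eta_0r_j$, the boxes containing the points $P_k+a$ form a *necklace*. There are at least $2^{jT}/s$ necklaces. Each of their boxes contains at least $\lambda=cns\epsilon^T$ traits in expectation.

Call a necklace *full* if each of its boxes contains at least $\lambda/2$ traits. By the Chernoff bound, this has probability at least $1-N_je^{-\lambda/8}\ge1/2$, provided
$$ns\epsilon^T\ge C(j+1).\tag{10}$$

From each full necklace, draw one vertex per box, uniformly and independently. The result is a cycle of the graph and a $j$-polygon. An edge joins consecutive boxes in at most $2N_j$ necklaces, and in each it is drawn with probability at most $4/\lambda^2$. So any edge weights $\mu\ge0$ determined by $\mathcal F$ and the traits satisfy
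$$\sum_{e\subset B(x_0,r_j/2)}\mu(e)\ge\frac{\lambda^2}{8N_j}\,\mathbb E_{\rm draws}\sum_{\text{drawn cycles}}\ \sum_{e\in\text{cycle}}\mu(e).$$
Suppose that, given the traits and the draws, each drawn cycle has expected weight at least $\bar\mu$. Then
$$\mathbb E\sum_{e\subset B(x_0,r_j/2)}\mu(e)\gtrsim n^2\epsilon^Tr_j^T\,\frac{s\bar\mu}{N_j}.\tag{11}$$
We can choose $\gtrsim r_j^{-T}$ centers $x_0$ whose balls are disjoint.

**Lower bound in Theorem 1.** Let $j$ be a record. Take $s=1$ and $\mu(e)=F_c(e)^2$. The degree hypothesis gives (10). The flows $F$ and $F_c$ have the same circulation, so on each drawn cycle
$$\mathbb E\sum\mu(e)\ge\frac1{N_j}\mathbb E\Big(\sum\mathcal F(e)\Big)^2\ge\frac1{N_j}\mathbb E\Big(\sum\tilde{\mathcal F}(e)\Big)^2\gtrsim N_j(\epsilon r_jQ_j)^2,$$
by Lemma 5. Summing (11) over centers gives $\mathbb E\|F_c\|^2\gtrsim n^2\epsilon^{T+2}r_j^2Q_j^2$.

Suppose $\pi$ is a point mass at $v$. Let $j$ be the last index with $vr_j^2\le1$, or $0$ if there is none. This index is a record. Since $r_iQ_i=\min(vr_i,1/r_i)$, we have $r_j^2Q_j^2\gtrsim\sum_ir_i^2Q_i^2$. Hence
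$$\mathbb E\|F_c\|^2\gtrsim n^2\epsilon^{T+2}\sum_ir_i^2Q_i^2.$$
Both sides are linear in $\pi$, so the inequality holds for every $\pi$. Apply (6) and (3). ∎

**Lower bound in Theorem 2.** Fix an optimal ranking and a record $j$. Let $\mu$ indicate the upsets whose absolute flow lies in
$$I_j=[\epsilon r_jQ_j,\ (C_0+1)\epsilon r_jQ_j].$$
Take $s=r_jQ_j/G_0\le1$. By (7) and Lemma 1, $s\gtrsim2^{j/2}\sqrt{1-2\rho(\epsilon)}$. So the degree hypothesis gives (10).

For a given center, condition on $\gamma=g_j(x_0)$. Since $\mathbb E|\gamma|^2\le8TG_0^2$, we have $|\gamma|\le4\sqrt TG_0$ with probability at least $1/2$. On this event, choose the frame with its last direction parallel to $\gamma$, or arbitrarily if $\gamma=0$.

Because $T\ge3$, the regular polygon is orthogonal to the last direction. Each necklace therefore lies in one layer of boxes, and every drawn side satisfies
$$|\gamma\cdot h|\le4\eta_0\,sG_0\,\epsilon\le\epsilon r_jQ_j.$$
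The field $\tilde{\mathcal F}$ is independent of $\gamma$, the traits and the draws. By Lemma 5, with conditional probability at least $c_0$, all flows along a drawn cycle lie in $I_j$. Such a cycle is directed, so it contains an upset.

Thus (11) applies conditionally on $\gamma$, with $\bar\mu=c_0$. Summing over centers, the expected number of upsets with absolute flow in $I_j$ is at least
$$c\,n^2\epsilon^Ts/N_j\asymp n^2\epsilon^{T+1}Q_j/G_0.$$
By (7), no number belongs to more than $C$ of the intervals $I_j$ with $j$ a record. Sum over records, and apply (8), (6) and (3). ∎

**Proof of Corollary 2.1.** Take $\epsilon=1$. Theorem 2, applied to that subgraph, gives the lower bound.

For the upper bound, rank by $g_0(0)\cdot x$. The pointwise estimates in the proof of Lemma 2 give
$$\|\mathcal F[m,h]-g_0(0)\cdot h\|_2\lesssim(1+|m|^2+|h|^2)Q_0$$
for all $m,h$. Also $\|\mathcal F[m,h]\|_2\gtrsim\min(1,|h|)G_0$. Jointly centered Gaussians $Y,Y'$ differ in sign with probability at most $C\|Y-Y'\|_2/\|Y\|_2$. Integrating over pairs gives $\mathcal S\lesssim Q_0/G_0\asymp\sqrt{1-2\rho(1)}$. ∎

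**Proof of Corollary 2.2.** Here $\pi(v>t)\asymp t^{-\nu}$ for large $t$, with constants depending on the kernel.

- For $\nu<1$, $\nu=1$ and $\nu>1$, $G_j^2$ has order $r_j^{2\nu-2}$, $\log(2/r_j)$ and $1$, respectively.
- For $\nu<2$, $\nu=2$ and $\nu>2$, $Q_j^2$ has order $r_j^{2\nu-4}$, $\log(2/r_j)$ and $1$, respectively.

Substitute into $\epsilon Q_0/G_0$ and $\epsilon\sum Q_j/G_0$. ∎

### 6.6 The Cost of a Twist

**Lemma 6.** For smooth skew-symmetric $f$, there is a random measurable $\phi$ such that, whenever $g(m)\neq0$,
$$\int_{|h|\le\epsilon,\ f[m,h]>0}\Pr\{\phi(m+h/2)\le\phi(m-h/2)\}\,dh\lesssim\epsilon^{T+1}\log(2/\epsilon)\,e^{|m|^2}W(m).$$

**Proof:** Apply Lemma 3 with $g_j=g$, $b_j=r_j$ and $t=f[m,h]$. Let $K=C(1+|m|)(1+M(m))$. Taylor's theorem gives
$$(2Z_j-t)_+\le\big(K\epsilon r_j-|g(m)\cdot h|\big)_+.$$
The integral of the right side over $|h|\le\epsilon$ is at most $C\epsilon^{T-1}(K\epsilon r_j)^2/|g(m)|$. Divide by $r_j^2$ and sum over $j$. ∎

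Now fix $\omega$ as in Definition 1, and call the pairs in $\mathcal A(a,b)$ *arcs*. Give $\mathbb R^T$ the Heisenberg group law
$$(u,z)(h,t)=\big(u+h,\ z+t-\tfrac12\omega(u,h)\big).$$
Then $q^{-1}q'=(u'-u,w(q,q'))$, so left translations preserve each $\mathcal A(a,b)$. Left and right translations preserve volume. The dilation $\delta_L(u,z)=(Lu,L^2z)$ is an automorphism that multiplies volume by $L^{T+1}$.

**Lemma 7.** The limit $\Phi(\omega)$ exists and satisfies (2). It is orthogonally invariant, positively homogeneous of degree one, and continuous on the forms of any fixed rank. For each nonempty bounded open $D$,
$$\liminf_{L\to\infty}\frac{\mathrm{Sl}(\log^3L,\ L/\log L;\ \delta_LD)}{|\delta_LD|\log L}\ge\Phi(\omega).\tag{12}$$

**Proof:** *Averaging.* Let $K$ and $D$ be bounded open sets. Restrict a ranking of $D$ to each translate $qK\subset D$, and integrate over $q$. A given point lies in $qK$ for a set of $q$ of measure $|K|$. Hence
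$$\mathrm{Sl}(a,b;D)\ge\frac{\mathrm{Sl}(a,b;K)}{|K|}\,\big|\{q:qK\subset D\}\big|.\tag{13}$$
Since $D$ is open, $|\{q:q\,\delta_\ell K\subset\delta_LD\}|\sim|\delta_LD|$ as $\ell/L\to0$. In particular, the supremum defining $\beta$ may be taken over convex sets.

*Dilation.* Let $K$ be convex and let $\ell$ be a positive integer. We claim that
$$\frac{\mathrm{Sl}(\ell a,\ell b;\delta_\ell K)}{|\delta_\ell K|}\ge\frac{\mathrm{Sl}(a,b;K)}{|K|}.\tag{14}$$
Pull a ranking of $\delta_\ell K$ back to $K$. The arc from $q$ with step $(h,t)$ dilates to a straight path of $\ell$ arcs, each with step $(h,\ell t)$. The path stays in $\delta_\ell K$ by convexity. If the original arc is an upset, so is one of these $\ell$ arcs. Each of the $\ell$ maps
$$(q,h,t)\mapsto\big(\delta_\ell(q)(h,\ell t)^k,\ h,\ \ell t\big),\qquad0\le k<\ell,$$
is injective with Jacobian $\ell^{T+2}$. So the upset measure in $K$ is at most $\ell^{-T-1}$ times that in $\delta_\ell K$. This proves (14).

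*The limit.* Fix a convex $K$ and an integer $b\ge2$. The interval $(\log^3L,L/\log L]$ contains $(1-o(1))\log L/\log b$ disjoint windows $(b^k,b^{k+1}]$. Apply (14) with $\ell=b^k$, and then (13). Uniformly over these windows, every ranking of $\delta_LD$ has upset measure at least
$$(1-o(1))\,|\delta_LD|\,\mathrm{Sl}(1,b;K)/|K|$$
in each window. Adding the windows proves (12) with $\sup_b\beta(1,b)/\log b$ on the right. Since $\beta(1,\cdot)$ is increasing, the limit $\Phi$ exists in $[0,\infty]$ and equals this supremum.

*Invariance and continuity.* Orthogonal invariance is immediate, and ranking by $z$ shows that $\Phi(0)=0$. Scaling $z$ gives $\beta_{t\omega}(ta,tb)=t\beta_\omega(a,b)$ for $t>0$. Also $|\beta(a,b)-\beta(a',b)|\le V_{T-1}|a-a'|$. These two facts give homogeneity.

If $A$ is invertible and $\|A\|\le1$, then $(u,z)\mapsto(Au,z)$ sends arcs for $A^*\omega$ to arcs for $\omega$. Thus $\Phi(\omega)\ge|\det A|\,\Phi(A^*\omega)$. With homogeneity, this gives $\Phi(A^*\omega)\to\Phi(\omega)$ as $A\to I$. Every form near $\omega$ of the same rank is $A^*\omega$ for some $A$ near $I$, so continuity follows.

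*Upper bound in (2).* Let $\|\omega\|\le1$, and let $D$ be the unit ball. Under $\delta_L^{-1}$, the arcs of $\mathcal A(0,L)$ in $\delta_LD$ become pairs at distance at most $3/L$. Apply Lemma 6 to $f(q',q)=w(q,q')$ with $\epsilon=3/L$. Here $|g|\ge1$ and $M\lesssim1$, so $\mathrm{Sl}(0,L;\delta_LD)\lesssim L^{T+1}\log L$. By (12), $\Phi(\omega)\lesssim1$.

*Lower bound in (2).* In suitable orthonormal coordinates, $\omega=\sum_i\sigma_i\,du_{2i-1}\wedge du_{2i}$ with $\sigma_i>0$. Put $\chi(h)=\sum_i\sigma_i(h_{2i-1}^2+h_{2i}^2)$. For even $N\ge4$, let $R$ rotate each of these coordinate planes by $2\pi/N$, and act as $-I$ on $\ker\omega$. Put $\tau_N=\frac14\cot(\pi/N)$.

Consider the class of arcs whose step $(h,t)$ satisfies
$$|h|\le1,\qquad|t-\tau_N\chi(h)|<\frac{\chi(h)}{4\pi}.$$
All these arcs have $t>0$. The classes are disjoint, since $\tau_{N+2}-\tau_N\ge1/(2\pi)$. The map
$$(q,h,t)\mapsto\big(q(h,t),\ Rh,\ 2\tau_N\chi(h)-t\big)$$
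preserves both the class and the measure.

Over $N$ iterations, the horizontal steps close up and enclose $\omega$-area $N\tau_N\chi(h)$. The values of $t$ have the same sum. So the $N$ arcs form a directed cycle, and one of them is an upset. Up to boundary effects that vanish on large dilates of $D$, every ranking therefore upsets at least a fraction $1/N$ of the class.

Each class has measure $\frac1{2\pi}\int_{|h|\le1}\chi$ per unit volume. The classes with $N\le L$ have $t=O_\omega(L)$. Summing over even $N\le L$ gives
$$\Phi(\omega)\ge\frac1{4\pi}\int_{|h|\le1}\chi(h)\,dh=\frac{V_{T-1}\|\omega\|_*}{4\pi(T+1)}.\qquad∎$$

### 6.7 Proofs of Theorem 3 and Corollary 3.1

We use the Pfaff–Darboux theorem [14, Chapter II, Theorem 3.1]. Let $\alpha$ be a smooth 1-form such that $\alpha\wedge(d\alpha)^k\ne0$ and $\alpha\wedge(d\alpha)^{k+1}=0$ near a point. Then, in suitable smooth local coordinates, $\alpha$ is a nonvanishing multiple of $dz+\sum_{i\le k}u_{2i-1}du_{2i}$.

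**Step 1: local coordinates.** Let $x_0$ be regular. Take Euclidean coordinates in which $x_0=0$ and $g(x_0)$ points along the last axis. The theorem applies to $\alpha=g\cdot dx$, with $2k$ the rank of the twist. After replacing $z$ by $z+\frac12\sum u_{2i-1}u_{2i}$, we have a chart $\Psi$, a nonvanishing function $\Lambda$, and a constant form $\omega$ with
$$\alpha=\Lambda\,\Psi^*\big(dz+\tfrac12\omega(u,du)\big).\tag{15}$$

We normalize the chart while keeping this form. A left translation makes $\Psi(x_0)=0$, and then $D\Psi(x_0)$ preserves the hyperplane $z=0$. Next, a map $(u,z)\mapsto(Au,tz)$, which changes only $\Lambda$ and $\omega$, reduces $D\Psi(x_0)$ to a shear $(u,z)\mapsto(u-az,z)$. Finally, compose with
$$(u,z)\mapsto\frac{(u+az,\ z)}{1+\frac12\omega(a,u)}.$$
Direct substitution shows that this map divides $w(q,q')$ by the product of the two denominators. It therefore preserves the form of (15).

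Now $D\Psi(x_0)=I$, so $\Lambda(x_0)=|g(x_0)|$. Differentiating (15) and restricting to $g(x_0)^\perp$ gives $\omega=\omega_{x_0}$. Moreover,
$$f(y,x)=\Lambda\big(\tfrac{x+y}2\big)\,w(\Psi x,\Psi y)+O(|y-x|^3).\tag{16}$$
Indeed, for a fixed midpoint, both main terms are odd in $y-x$, and their linear parts agree by (15).

Fix a small $\eta>0$. Choose a neighborhood of $x_0$ on which (16) holds uniformly, $\Lambda$ is bounded below, and $|\Phi(\omega_x)-\Phi(\omega)|\le\eta$. Shrink it until the three quantities
$$\frac{|\Psi(x)^{-1}\Psi(y)|}{|y-x|},\qquad|\det D\Psi(x)|,\qquad\frac{p(x)}{p(x_0)}$$
are all within a factor $1+\eta$ of $1$. The first numerator is the Euclidean norm of a group product.

Let $B$ be an open cube in this neighborhood, and let $S_B$ be the Slater index of the subgraph on the traits in $B$. We show that every limit point of $\mathbb ES_B/(n^2\epsilon^{T+1}\log(1/\epsilon))$ equals
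$$(1+O(\eta))\,\Phi(\omega)\,p(x_0)^2|B|.\tag{17}$$

**Step 2: local upper bound.** Let $L=1/((1+\eta)\epsilon)$. By (16), for small $\epsilon$, the map $\delta_L\Psi$ sends each pair $(x,y)$ in $B$ with $|y-x|\le\epsilon$ and $f(y,x)>0$ into $\mathcal A(-1,L)$.

Pull back a nearly optimal ranking of $\delta_L\Psi(B)$. Its upsets have Lebesgue measure at most
$$(1+\eta)^3L^{-T-1}|B|\,\big(\beta(-1,L)+1\big).$$
Since $\beta(-1,L)=(\Phi(\omega)+o(1))\log L$, applying this ranking to the sample gives the upper bound in (17).

**Step 3: local lower bound.** Now let $L=(1+\eta)^3/\epsilon$. Partition the model space into left translates of
$$\big[0,\ \eta/(2T)\big)^{T-1}\times[0,\log^2L),$$
called tiles. Let $B'$ be an open cube with closure in $B$. For large $L$, the $O(L^{T+1})$ tiles meeting $\delta_L\Psi(B')$ all lie in $\delta_L\Psi(B)$.

Take an arc of $\mathcal A(\log^3L,L/\log L)$ in $\delta_L\Psi(B')$, and move its endpoints anywhere within their tiles. Its horizontal step changes by at most $\eta$, and $w$ changes by $O(\log^2L)$. For large $L$, the new pair pulls back to points with $|y-x|\le\epsilon$ and, by (16), $f(y,x)>0$. In particular, the two tiles are distinct.

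Put $\lambda=(1+\eta)^{-2}np(x_0)L^{-T-1}$. This is bounded away from zero because $n\epsilon^{T+1}\ge1$. Each of our tiles $K$ receives at least $\lambda|K|$ mapped traits in expectation, and $|K|$ has order $\log^2L$. By the Chernoff bound, with probability tending to one, each receives at least $(1-\eta)\lambda|K|$.

On this event, take an optimal ranking of the sample in $B$. Choose one trait independently and uniformly from each tile, and give the whole tile its rank. For tiles $K,K'$ joined by an arc, the probability of the wrong order is the fraction of sample edges between them that are upsets. Averaging over the choices gives
$$\mathrm{Sl}\big(\log^3L,\ L/\log L;\ \delta_L\Psi(B')\big)\le\frac{S_B}{(1-\eta)^2\lambda^2}.$$
Apply (12), and let $B'$ increase to $B$. This gives the lower bound in (17).

**Step 4: assembly.** The regular points form an open set of full measure. Choose finitely many disjoint open cubes as above, so that the complement $D$ of their union satisfies $\int_DW\le\eta$. By (2), $\Phi(\omega_x)p(x)^2\lesssim W(x)$. Hence the sum of (17) over the cubes tends to $\int\Phi(\omega_x)p^2\,dx$ as $\eta\to0$.

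The inequality $S\ge\sum_BS_B$ now gives the lower bound in the theorem.

For the upper bound, list the cubes and $D$ in any order. Rank optimally within each cube, and use Lemma 6 within $D$. For fixed cubes, the expected number of edges between different parts is $O(n^2\epsilon^{T+1})$, which is negligible. Edges within $D$ have midpoints within $\epsilon$ of the closed set $D$. So their normalized contribution is at most $C\int_DW+o(1)$. Let $\epsilon\to0$, and then $\eta\to0$.

For $T=2$, every twist vanishes. For $T=3$, the twist is $\pm\,g\cdot\operatorname{curl}g/|g|^2$ times the area form. Thus $\varphi=\Phi(du_1\wedge du_2)$, and (2) gives $\varphi\ge1/8$. ∎

**Proof of Corollary 3.1.** Let $\mu_k=\int v^k\,d\pi$. Since all these moments are finite, $\mathcal F$ has a smooth version. By (4), $g(x)$ and $Dg(x)$ are independent. They have i.i.d. centered Gaussian entries, of variances $2\mu_1$ and $4\mu_2$. So $\omega_x$ has the law of
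$$\sqrt{2\mu_2/\mu_1}\ \frac{A-A^\intercal}{|X_1|},$$
with $A$ independent of $X_1$. It has maximal rank almost surely, and maximal rank is an open condition. By Fubini's theorem, almost surely almost every point is regular.

Every moment of $M(x)$ grows at most polynomially in $|x|$, and $\mathbb E|g(x)|^{-3/2}$ is a finite constant. Hölder's inequality gives $\mathbb E\int W<\infty$. Theorem 3 therefore applies to almost every draw of $\mathcal F$, and Lemma 6 provides the dominating variable $C\int W$.

Since $\mathbb E|\mathcal E|\sim\frac12n^2V_T\epsilon^T\int p^2$, we obtain
$$\frac{\mathcal S}{\epsilon\log(1/\epsilon)}\longrightarrow\frac2{V_T}\sqrt{\frac{2\mu_2}{\mu_1}}\ \mathbb E[\Phi(A-A^\intercal)]\ \mathbb E|X_1|^{-1}.$$
Finally, the expansions in Lemma 1 and dominated convergence give $1-2\rho(\epsilon)\sim\frac{T-1}2\,\epsilon^2\mu_2/\mu_1$. Dividing by the square root of this expression gives the stated limit $\kappa_T$. ∎
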